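\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ps}{\Psi^{*}}
\newcommand{\sip}{\sigma^{+}}
\newcommand{\sih}{\sigma^{-}}
\newcommand{\no}{\varnothing}
\newcommand{\bs}{\bar s}
\newcommand{\tR}{\tau_C^{R}}
\newcommand{\tF}{\tau_C^{F}}
\newcommand{\tE}{\tau_C^{E}}

\title{The Confidence Game Revisited:\\ A Short Proof of the Equilibrium Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An AI agent that is paid only when it is used has a reason to misstate its confidence. Arghal, Sarkar and Saeedi Bidokhti model this incentive in the Confidence Game and classify the payoff-relevant equilibria of its two-period version at generic parameters. Besides full inflation they find nine families, through a long case analysis and one computer check. We give a short, self-contained proof of their classification. Every decision of the user is governed by the sign of an affine function of the reporting rule. Five of these signs define an interval for each report, and the nine families are the different ways of sitting at an endpoint of one of the two intervals. The argument treats over- and under-reporting together and does not enumerate the user's strategies. It also determines the equilibrium reporting rules at all parameters, generic or not. The theorems on honesty, reputation regions and under-reporting each take a few further lines.
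\end{abstract}

\section{Introduction}\label{sec:intro}

A confidence score helps a user decide whether to hand a task to an AI agent only if the agent is willing to report it faithfully. Suppose, for example, that an agent is paid for each document it translates, and that it expects to translate the next one badly. Claiming confidence earns the fee but risks a visible failure. Admitting doubt loses the fee but may persuade the client that the agent is honest.

\citet{asb}, henceforth ASB, capture this choice in the \emph{Confidence Game}. Their main theoretical result, Theorem~I.4 of their paper, lists every payoff-relevant equilibrium of the two-period game at generic parameters. Their theorems on over-reporting (4.3) and under-reporting (4.4) are deduced from this list. The analysis occupies their Appendices~D--K and contains some twenty intermediate results. It examines the four pure strategies of the user one at a time, and then the four ways in which she can mix after one report. An exact computer calculation shows that the excluded parameters form a null set.

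We show that the list has a simple structure, and that it can be derived from this structure directly.

\textbf{Contributions and Outline.}
\begin{enumerate}[leftmargin=1.6em,itemsep=0pt,topsep=2pt]
\item \textbf{One Argument for All Nine Families.} We sort equilibria by the report that the agent prefers when its task is easy. A comparison of two affine payoff functions then places the agent's mixing probability at an endpoint of an explicit interval, whichever report that is.
\item \textbf{A Classification without Genericity.} The same argument gives a necessary and sufficient condition, at all parameters, for a rule to be played in a payoff-relevant equilibrium. Genericity serves only to make the user's strategy unique. We check by hand that the nongeneric set is null and that every family occurs.
\item \textbf{Sharper Consequences.} Against the standard user we obtain existence, uniqueness and a formula for the bluffing rate throughout the trust region. Away from a single value of the discount weight, there is at most one payoff-relevant under-reporting rule.
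\end{enumerate}
Sec.~\ref{sec:related} discusses earlier work, Sec.~\ref{sec:model} recalls the game, and Sec.~\ref{sec:theory} states the results. The proofs are in the appendices and use no outside result. The central argument is App.~\ref{app:main}.

\section{Related work}\label{sec:related}

\noindent\textbf{The Confidence Game.} The model, the generic classification, and the nine families with their mixing probabilities are due to ASB. Theirs is the only earlier proof we know. We keep several of its ingredients: the agent's gain from a report is affine in the draw; trust is a linear inequality in the belief; posteriors can be written with three moments of ability; and when every strategic hard draw is reported high, a failure after a low report is good news. Our final-period argument is a condensed form of theirs. What is new is the interval description and the argument that yields it. Their lemmas ordering the posteriors are replaced here by formula~\eqref{eq:scores} and one regression identity.

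\noindent\textbf{Cheap talk and persuasion.} Reports are cheap talk in the sense of \citet{cs}. Writing the receiver's incentives as linear inequalities in unnormalized probabilities, and using the fact that posteriors average to the prior, are standard devices in the literature on persuasion \citep{kg}. The final period resembles the model of \citet{lrs}, where the sender can alter a report with some probability.

\noindent\textbf{Reputation in repeated games.} Equilibria in which one player's mixing holds a posterior at the other's indifference point are familiar from \citet{kw}. \citet{sobel} studies a sender whose trustworthiness is unknown, and \citet{bl} extend his model to noisy private signals. A credibility threshold of one half already appears in those models. Monitoring that depends on the receiver's action is studied by \citet{ev} and, more recently, by \citet{lv}; see also \citet{ae} on censored feedback. These papers concern other games, and we use none of their theorems.

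\section{The Confidence Game}\label{sec:model}

There are two periods, each with one task worth $r$ to the user if completed. She can complete it herself at cost $e$, or delegate it for a fee $c$, where $0<c<e<r$. She maximizes her payoff in the current period.

\textbf{Types and reports.} The agent is honest ($\eta=1$) with probability $h\in(0,1)$ and strategic ($\eta=0$) otherwise. Independently, its ability $\theta$ is $\theta_H$ with probability $\mu\in(0,1)$ and $\theta_L$ otherwise, where $0<\theta_L<\theta_H<1$. In period $t$ it privately learns its success probability $\rho_t$. This draw is \emph{easy}, $\rho_t=\rho^+$, with probability $\theta$, and \emph{hard}, $\rho_t=\rho^-$, otherwise. The two draws are independent given the type. The agent then reports high ($s=+$) or low ($s=-$). An honest agent reports high exactly on easy draws. A strategic agent maximizes its expected fees, with weights $\delta$ and $1-\delta$ on the two periods, $\delta\in(0,1)$. The user observes $o=1$ if she delegates and the agent succeeds, $o=0$ if it fails, and $o=\no$ if she does not delegate.

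As in ASB, we assume $0<\rho^-<\rho^*<\rho^+<1$, where $\rho^*=1-(e-c)/r$, and we put
\[
\Ps=\frac{\rho^*-\rho^-}{\rho^+-\rho^*},\qquad \kappa=\frac{\delta}{1-\delta}.
\]
Delegating a task with success probability $\rho$ gains the user $r(\rho-\rho^*)$. Her gain from delegating after report $s$ is therefore a positive multiple of
\begin{equation}\label{eq:gain}
\Prb(s,\text{easy})-\Ps\,\Prb(s,\text{hard}).
\end{equation}

\textbf{Strategies and equilibria.} A \emph{rule} $\sigma=(\sip,\sih)$ gives the strategic agent's probabilities of reporting high on an easy and on a hard draw. The user's strategy $d=(d^+,d^-)$ gives her probabilities of delegating after each report. The rule $(1,0)$ is \emph{truthful}, the rule $(1,1)$ is \emph{full inflation}, and the user $d=(1,0)$ is \emph{standard}.

We use ASB's solution concept. An \emph{equilibrium} is a perfect Bayesian equilibrium with three properties. Play depends on the history only through the user's belief $\pi$ about $(\eta,\theta)$. Both ability types use the same rule. Final-period play is \emph{efficient}, meaning that no stage equilibrium at the same belief gives both players strictly more. An honest agent can produce every report and outcome, so every belief that arises gives honesty positive probability. We consider only such beliefs.

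\section{Equilibrium characterization}\label{sec:theory}

\subsection{The final period and the failure of honesty}

Under a belief $\pi$, let $G(\pi)$ be the probability of an easy draw, and let $B(\pi)$ be the probability that the agent is strategic and its draw is hard. Put
\[
T(\pi)=G(\pi)-\Ps B(\pi),\qquad \tau_C=\{\pi: T(\pi)\ge0\}.
\]
ASB's trust index is $G/B$, so $\tau_C$ is their conditional trust region.

\begin{theorem}[Trust regions; ASB Thm.~4.1]\label{thm:final}
In the final period, the standard user and full inflation form an equilibrium on $\tau_C$. Equilibria with $d=(1,1)$ exist only on a proper subset of $\tau_C$. Outside $\tau_C$ every equilibrium has $d=(0,0)$. If $T(\pi)=0$, then $d=(\alpha,0)$ and full inflation form an equilibrium for every $\alpha\in[0,1]$. The strategic agent's value is $c$ if $T(\pi)>0$, is $0$ if $T(\pi)<0$, and can be any number in $[0,c]$ if $T(\pi)=0$.
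\end{theorem}

\begin{theorem}[Honesty; ASB Thm.~4.2]\label{thm:honesty}
No equilibrium uses the truthful rule in either period.
\end{theorem}

The proofs are in Apps.~\ref{app:final} and~\ref{app:honesty}.

\subsection{The first period and the two intervals}

From now on $\sigma$ and $d$ refer to the first period. Let $\pi^{s,o}$ be the belief after report $s$ and observation $o$, and let $c\,v^{s,o}$ be the strategic agent's final-period value there. In units of $(1-\delta)c$, report $s$ at draw $\rho$ pays
\begin{equation}\label{eq:W}
W^s(\rho)=d^s\big[\kappa+\rho\,v^{s,1}+(1-\rho)\,v^{s,0}\big]+(1-d^s)\,v^{s,\no}.
\end{equation}
We regard $W^s$ as an affine function on all of $[0,1]$. An equilibrium is \emph{payoff-relevant} if $\Delta=W^+-W^-$ is not identically zero.

\textbf{Scores.} With expectations under the prior, define
\begin{gather*}
w=\frac{h}{1-h},\quad \bar\theta=\E[\theta],\quad \Omega=\frac{\bar\theta}{1-\bar\theta},\quad
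p=\E[\theta^2],\quad m=\E[\theta(1-\theta)],\quad q=\E[(1-\theta)^2],\\
a=p-\Ps m,\qquad b=\Ps q-m,\qquad
L_0=\frac{1-\rho^+}{1-\rho^-}\;<\;L_\no=1\;<\;L_1=\frac{\rho^+}{\rho^-}.
\end{gather*}
The \emph{scores} of a rule $\sigma$ are
\begin{equation}\label{eq:scores}
\begin{aligned}
U^+&=(w+\sip)\Omega-\Ps\sih, & T^{+,o}&=L_o(wp+\sip a)-\sih b,\\
U^-&=(1-\sip)\Omega-\Ps(w+1-\sih),\quad & T^{-,o}&=L_o(1-\sip)a+wm-(1-\sih)b.
\end{aligned}
\end{equation}
We say that a probability \emph{follows} a number if it is $1$ when the number is positive and $0$ when the number is negative. In equilibrium $d^s$ follows $U^s$, and $v^{s,o}$ follows $T^{s,o}$ (Lem.~\ref{lem:reduction}).

The prior lies in $\tau_C$ exactly when $(1+w)\Omega\ge\Ps$, that is, when $U^+\ge0$ under full inflation. Such priors have $T^{+,0}<T^{+,1}$ (Lem.~\ref{lem:regression}). ASB divide them according to the scores of full inflation: the \emph{robust} region $\tR$ has $T^{+,0}\ge0$, the \emph{fragile} region $\tF$ has $T^{+,0}<0\le T^{+,1}$, and the \emph{exposed} region $\tE$ has $T^{+,1}<0$.

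\textbf{The two intervals.} Fix a report $s$ and write $\bs$ for the other. For $y\in(0,1)$, let $\sigma[s,y]$ be the rule that sends $s$ on every easy draw and with probability $y$ on a hard draw. Thus $\sigma[+,y]=(1,y)$ and $\sigma[-,y]=(0,1-y)$. Consider the \emph{baseline} response
\begin{equation}\label{eq:baseline}
d^s=1,\qquad d^{\bs}=0,\qquad v^{s,1}=1,\qquad v^{s,0}=0,\qquad v^{\bs,\no}=1.
\end{equation}
Here report $s$ earns the fee and stakes the future on the outcome, while report $\bs$ gives up the fee and keeps the user's trust. Hence $W^s(\rho)=\kappa+\rho$ and $W^{\bs}(\rho)=1$. The baseline follows the scores of $\sigma[s,y]$ exactly when $y$ lies in
\begin{equation}\label{eq:interval}
I_s=\big\{y\in(0,1):\ U^s\ge0\ge U^{\bs},\quad T^{s,1}\ge0\ge T^{s,0},\quad T^{\bs,\no}\ge0\big\}.
\end{equation}
This set does not depend on $\kappa$. The baseline leaves a hard draw indifferent only if $\kappa=1-\rho^-$. For any other $\kappa$ one of its five entries has to move, and an entry can move only if its score is zero. Tab.~\ref{tab:rows} lists the five possibilities.

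\begin{table}[ht]
\centering\footnotesize
\setlength{\tabcolsep}{4pt}\renewcommand{\arraystretch}{1.35}
\caption{The five adjustments of the baseline. The last two columns give ASB's names for the resulting families. Row E cannot occur for $s=+$, because then $U^-<0$.}\label{tab:rows}
\begin{tabular}{@{}clllllll@{}}\toprule
Row & Range of $\kappa$ & Scores & Adjustment & $W^s(\rho)-W^{\bs}(\rho)$ & $\alpha$ & $s=+$ & $s=-$\\\midrule
A & $\kappa<1-\rho^-$ & $T^{s,0}=0$ & $v^{s,0}=\alpha$ & $\kappa-(1-\rho)(1-\alpha)$ & $1-\frac{\kappa}{1-\rho^-}$ & SD3 & BI1\\
B & $\kappa<1-\rho^-$ & $T^{\bs,\no}=0$ & $v^{\bs,\no}=\alpha$ & $\kappa+\rho-\alpha$ & $\kappa+\rho^-$ & SD3$'$ & BI2\\
C & $1-\rho^-<\kappa<1$ & $T^{s,1}=0$ & $v^{s,1}=\alpha$ & $\kappa+\rho\alpha-1$ & $\frac{1-\kappa}{\rho^-}$ & SD6 & BI3\\
D & $\kappa>1-\rho^-$ & $U^s=0\ge T^{s,\no}$ & $d^s=\alpha,\ v^{s,\no}=0$ & $\alpha(\kappa+\rho)-1$ & $\frac{1}{\kappa+\rho^-}$ & PS & PI1\\
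E & $\kappa>1-\rho^-$ & $U^{\bs}=0\le T^{\bs,0}$ & $d^{\bs}=\alpha,\ v^{\bs,o}\equiv1$ & $\kappa+\rho-1-\alpha\kappa$ & $1-\frac{1-\rho^-}{\kappa}$ & none & HI1\\
\bottomrule
\end{tabular}
\end{table}

Call the parameters \emph{generic} if $\kappa\notin\{1-\rho^-,1\}$, no score of full inflation is zero, and no rule $\sigma[s,y]$ has two zero scores. The three scores $T^{-,o}$ of $\sigma[+,y]$ concern a single belief and count as one. ASB's conditions (G1), (G3) and (G4) imply these requirements, so every parameter that is generic for them is generic here.

\begin{theorem}[The first-period equilibrium set; extends ASB Thm.~I.4]\label{thm:main}
At all parameters, a rule is played in some payoff-relevant equilibrium if and only if it is one of the following:
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=0pt,topsep=2pt]
\item full inflation, with the prior in $\tR$, or in $\tF$ with $\kappa\ge1-\rho^-$, or in $\tE$ with $\kappa>1$;
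\item $\sigma[s,y]$ with $y\in I_s$, where either $\kappa=1-\rho^-$, or $\kappa$ and the scores satisfy a row of Tab.~\ref{tab:rows}.
\end{enumerate}
Each $I_s$ is an interval, possibly empty. Within it, rows A and B can hold only at $y=\min I_s$, and rows C, D and E only at $y=\max I_s$. At generic parameters the rule determines $d$ and $v$: the user is standard in (i), and in (ii) she plays the baseline with the row's adjustment.
\end{theorem}

The proof is in App.~\ref{app:main}. The next two theorems are deduced from it in App.~\ref{app:cor}.

\textbf{Over-reporting.} Against the standard user the interval can be written down. For $b>0$ put $x_o=L_o(wp+a)/b$ and $\hat x=1-wm/b$. These numbers do not involve $\kappa$.

\begin{theorem}[Reputation regions; extends ASB Thm.~4.3]\label{thm:regions}
Let the prior lie in $\tau_C$ and let $\kappa\notin\{1-\rho^-,1\}$. An equilibrium with the standard user exists. All such equilibria are payoff-relevant and use the same rule $(1,x)$, where:
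\begin{enumerate}[leftmargin=1.6em,itemsep=0pt,topsep=2pt]
\item on $\tR$, $x=1$;
\item on $\tF$, $x=1$ if $\kappa>1-\rho^-$, and $x=\max\{x_0,\hat x\}\in(0,1)$ if $\kappa<1-\rho^-$;
\item on $\tE$, $x=1$ if $\kappa>1$, $x=x_1\in(0,1)$ if $1-\rho^-<\kappa<1$, and $x=\max\{x_0,\hat x\}\in(0,1)$ if $\kappa<1-\rho^-$.
\end{enumerate}
\end{theorem}

\textbf{Under-reporting.} The agent \emph{under-reports} if $\sip<1$. This is the case $s=-$ of Thm.~\ref{thm:main}.

\begin{theorem}[Under-reporting; extends ASB Thm.~4.4]\label{thm:under}
At all parameters, every payoff-relevant equilibrium with under-reporting satisfies the following:
\begin{enumerate}[leftmargin=1.6em,itemsep=0pt,topsep=2pt]
\item $\sigma=(0,x)$ with $x\in(0,1)$, where $x=1-\min I_-$ if $\kappa<1-\rho^-$, and $x=1-\max I_-$ if $\kappa>1-\rho^-$;
\item $h<\frac12$.
\end{enumerate}
Such equilibria exist on a nonempty open set of parameters. If the parameters are generic and the final-period user never mixes, they require $\kappa>1-\rho^-$ and a first-period user who mixes after exactly one report.
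\end{theorem}

With the other primitives fixed, $x$ is thus a function of $(h,\mu)$ alone on each side of $\kappa=1-\rho^-$. Finally, genericity excludes little, and no entry of the list is redundant (App.~\ref{app:generic}).

\begin{proposition}[Genericity and nonemptiness]\label{prop:generic}
The nongeneric parameters lie in a closed set of measure zero. Each of the nine families of Tab.~\ref{tab:rows}, and each of the three cases of Thm.~\ref{thm:main}(i), occurs on a nonempty open set of parameters.
\end{proposition}

\section{Conclusion}

Apart from full inflation, every payoff-relevant equilibrium rule comes from one construction. Easy draws send one report, and hard draws join them at a rate that lies in an explicit interval. A patient agent uses the lowest rate in the interval, and a myopic agent can use only the highest. Over- and under-reporting differ in which report the easy draws send. We have kept ASB's restriction to two periods and to rules common to both ability types, and we have not revisited their comparative statics, experiments or welfare analysis.

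\section*{AI use statement}
This paper, including its proofs, was written by an AI model. No proof relies on a computer calculation.

\appendix

\section{Proof of Theorem~\ref{thm:final}}\label{app:final}

Let $\theta^*=\Ps/(1+\Ps)$. By \eqref{eq:gain}, the user is willing to delegate exactly when an easy draw has posterior probability at least $\theta^*$. Honest hard draws have positive probability, so $B<1-G$. Therefore
\begin{equation}\label{eq:able}
G(\pi)\ge\theta^*\quad\Longrightarrow\quad T(\pi)>0.
\end{equation}

\begin{proof}[Proof of Thm.~\ref{thm:final}]
Report $s$ pays $c\,d^s$ whatever the draw and the ability. Under full inflation a low report reveals a hard draw, and \eqref{eq:gain} equals $T(\pi)$ for the high report. So full inflation and $d=(\alpha,0)$ form a stage equilibrium whenever $\alpha$ follows $T(\pi)$.

Now take any stage equilibrium with $d\ne(0,0)$. If $d^->d^+$, only honest easy draws are reported high, so $d^+=1$, which is impossible. If $d^+>d^-$, the agent inflates fully, so $d^-=0$ and $T(\pi)\ge0$. If $d^+=d^->0$, both posteriors are at least $\theta^*$. So is their average $G(\pi)$, and $T(\pi)>0$ by \eqref{eq:able}. Thus nothing is delegated outside $\tau_C$. A belief that puts almost all its mass on honesty lies in $\tau_C$ and forces $d^-=0$, so $d=(1,1)$ is possible only on a proper subset.

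If $T(\pi)=0$, these cases show that the user gains nothing in any stage equilibrium, so all of them are efficient. If $T(\pi)>0$, the equilibrium with $\alpha=1$ gives the user a positive gain and gives the agent its largest possible payoff $c$, so it is efficient. A stage equilibrium that pays the agent less has $d^+,d^-<1$. It gives the user no gain and is therefore inefficient.
\end{proof}

\section{Beliefs and scores}\label{app:scores}

\begin{lemma}[Reduction to signs]\label{lem:reduction}
A triple $(\sigma,d,v)$ comes from an equilibrium if and only if $\sigma^\pm$ follows $\Delta(\rho^\pm)$, each $d^s$ follows $U^s$, each $v^{s,o}$ follows $T^{s,o}$, and equal beliefs have equal values $v$.
\end{lemma}

\begin{proof}
The first condition is the agent's optimality. The second is the user's, since $U^s$ is \eqref{eq:gain} divided by $(1-h)(1-\bar\theta)$. The last is the Markov property. By Thm.~\ref{thm:final}, it remains to show that $T(\pi^{s,o})$ has the sign of $T^{s,o}$. Holding the user's decision fixed, $T(\pi^{s,o})$ is a positive multiple of
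\[
\Prb(s,o,\ \rho_2=\rho^+)-\Ps\,\Prb(s,o,\ \eta=0,\ \rho_2=\rho^-).
\]
Split this expression by honesty and by the first draw, and divide by $1-h$. Without the event $(s,o)$, the honest easy, honest hard, strategic easy and strategic hard parts would be $wp$, $wm$, $a$ and $-b$. The report multiplies each part by its probability of sending $s$. Up to a common positive factor, the observation multiplies the two easy parts by $L_o$. The sum is $T^{s,o}$.
\end{proof}

\begin{lemma}[Regression to the mean]\label{lem:regression}
Under every rule:
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=0pt,topsep=2pt]
\item $m/q<\Omega<p/m$. Hence $b\le0$ implies $a>0$. Also, priors in $\tau_C$ have $wp+a>0$, and so $T^{+,0}<T^{+,\no}<T^{+,1}$.
\item If $U^+\ge0$ and $U^-\ge0$, then $T^{+,\no}>0$ and $T^{-,\no}>0$.
\item Two of the six beliefs $\pi^{s,o}$ coincide only if they follow the same report and that report reveals the draw.
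\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma=\mathrm{Var}(\theta)/[\bar\theta(1-\bar\theta)]\in(0,1)$. If $F$ is an event concerning the first draw, report and observation, then
\begin{equation}\label{eq:regression}
\Prb(\rho_2=\rho^+\mid F)=\gamma\,\Prb(\rho_1=\rho^+\mid F)+(1-\gamma)\,\bar\theta.
\end{equation}
Indeed, for $F=\{\rho_1=\rho^+\}$ both sides equal $p/\bar\theta$, and for $F=\{\rho_1=\rho^-\}$ both equal $m/(1-\bar\theta)$. The general case follows by averaging, because the report and observation are independent of $\rho_2$ given $\rho_1$.

(i) By \eqref{eq:regression}, an easy first draw raises the odds of an easy second draw, from $\Omega$ to $p/m$, and a hard one lowers them, to $m/q$. If $b\le0$, then $\Ps\le m/q<p/m$, so $a>0$. On $\tau_C$ we have $\Ps\le(1+w)\Omega<(1+w)p/m$, so $wp+a>0$. Then $wp+\sip a>0$ for every $\sip\in[0,1]$.

(ii) Both posteriors $\Prb(\rho_1=\rho^+\mid s)$ are at least $\theta^*$, and so is their average $\bar\theta$. By \eqref{eq:regression}, $G(\pi^{s,\no})\ge\theta^*$. Apply \eqref{eq:able}.

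(iii) Conditional on honesty, a high report raises expected ability and a low report lowers it, whatever the observation. So different reports give different beliefs. If $s$ is sent on both draws, then $\Prb(\rho_1=\rho^+\mid s,o)$ is strictly increasing in $L_o$, and by \eqref{eq:regression} so is $G(\pi^{s,o})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:honesty}}\label{app:honesty}

\begin{lemma}[Rules that never bluff]\label{lem:bluff}
An equilibrium with $\sih=0$ has $d^-=1$ and $\Delta\equiv0$.
\end{lemma}

\begin{proof}
Here $U^+>0$, so $d^+=1$ and $W^+\ge\kappa$. A hard draw reports low, so $W^-(\rho^-)\ge W^+(\rho^-)>0$.

Suppose that $wp+\sip a\le0$. Then $a<0$ and $wp+a\le0$, that is, $\Ps\ge(1+w)p/m$. Lem.~\ref{lem:regression}(i) gives $\Ps>\Omega$ and $b>wm$. Hence $U^-<0$ and $T^{-,\no}<0$, so $W^-\equiv0$, a contradiction.

Thus every $T^{+,o}$ is positive, and $W^+\equiv\kappa+1$. The low report can match this at $\rho^-$ only if $d^-=v^{-,1}=v^{-,0}=1$, and then $W^-\equiv\kappa+1$ too.
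\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:honesty}]
The only best response to the truthful rule is $d=(1,0)$. In the final period a hard draw then strictly prefers the high report. In the first period, $d^-=0$ contradicts Lem.~\ref{lem:bluff}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Take a payoff-relevant equilibrium. By Lem.~\ref{lem:bluff}, $\sih>0$. Step~1 treats $\sih=1$, and Steps~2 and~3 treat $0<\sih<1$.

\medskip\noindent\textbf{Step 1: if $\sih=1$, then (i) holds.}
Suppose $v^{+,0}>v^{+,1}$. Then $T^{+,0}\ge0\ge T^{+,1}$, which by \eqref{eq:scores} gives $wp+\sip a\le0$ and then $b\le0$. This is impossible, as $b\le0$ implies $a>0$. Suppose $v^{-,1}>v^{-,0}$. Then $T^{-,1}\ge0\ge T^{-,0}$, which gives $(1-\sip)a\ge0$ and then $T^{-,0}\ge wm>0$. This is also impossible. So $W^+$ is nondecreasing and $W^-$ is nonincreasing. Since $\Delta(\rho^-)\ge0$ and $\Delta\not\equiv0$, we get $\Delta(\rho^+)>0$ and $\sigma=(1,1)$.

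Now $U^-<0<T^{-,\no}$, so $W^-\equiv1$. Thus $W^+(\rho^-)\ge1$ and $W^+(\rho^+)>1$. Put $K(\rho)=\kappa+\rho v^{+,1}+(1-\rho)v^{+,0}$. As $v^{+,\no}\le1$, we must have
\[
d^+>0,\qquad K(\rho^-)\ge1,\qquad K(\rho^+)>1.
\]
The first inequality puts the prior in $\tau_C$. The largest values $v^{+,o}$ that follow their scores give $K(\rho)=\kappa+1$ on $\tR$, $\kappa+\rho$ on $\tF$, and $\kappa$ on $\tE$. So the other two inequalities imply the conditions in (i).

\medskip\noindent\textbf{Step 2: if $0<\sih<1$, then $\sigma=\sigma[s,y]$ with $y\in I_s$, and $d^{\bs}<d^s$.}
A hard draw is indifferent and $\Delta\not\equiv0$, so an easy draw strictly prefers some report $s$. Hence $\sigma=\sigma[s,y]$ for some $y\in(0,1)$, and $W^s-W^{\bs}$ is strictly increasing and vanishes at $\rho^-$. From \eqref{eq:scores},
\begin{equation}\label{eq:other}
\text{if }\bs=-,\text{ then }U^{\bs}<0;\qquad
\text{if }\bs=+,\text{ then }T^{\bs,0}<T^{\bs,\no}<T^{\bs,1}.
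\end{equation}
In both cases $W^{\bs}$ is nondecreasing, so $W^s$ is strictly increasing. This means $d^s>0$ and $v^{s,1}>v^{s,0}$. Therefore $U^s\ge0$ and $T^{s,1}\ge0\ge T^{s,0}$.

If $d^{\bs}=0$, then $v^{\bs,\no}=W^s(\rho^-)>0$, so $T^{\bs,\no}\ge0$. If $d^{\bs}>0$, then both $U^+$ and $U^-$ are nonnegative, so Lem.~\ref{lem:regression}(ii) applies. With \eqref{eq:other} it gives
\begin{equation}\label{eq:both}
d^{\bs}>0\quad\Longrightarrow\quad T^{s,\no}>0\ \text{ and }\ T^{\bs,1}>T^{\bs,\no}>0.
\end{equation}
In that case we compare the two reports at $\rho=1$:
\[
1+\kappa d^{\bs}=W^{\bs}(1)<W^s(1)\le1+\kappa d^s.
\]
So in either case $T^{\bs,\no}\ge0$ and $d^{\bs}<d^s\le1$. The latter gives $U^{\bs}\le0$, and hence $y\in I_s$.

\medskip\noindent\textbf{Step 3: if also $\kappa\ne1-\rho^-$, then a row of Tab.~\ref{tab:rows} holds.}
Let $g=\kappa+\rho^--1$, and let $V=W^s(\rho^-)=W^{\bs}(\rho^-)$ be the payoff of a hard draw.

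\emph{Case $g<0$.} If rows A and B both fail, then $v^{s,0}=0$ and $v^{\bs,\no}=1$. By \eqref{eq:both}, $v^{\bs,1}=1$ whenever $d^{\bs}>0$. Then \eqref{eq:W} gives $V\le1+d^sg<1+d^{\bs}g\le V$, which is absurd.

\emph{Case $g>0$ and $T^{s,\no}\le0$.} By \eqref{eq:both}, $d^{\bs}=0$, so $V\le1$. If $d^s<1$, then $U^s=0$, which is row D. If $d^s=1$, then $\kappa+\rho^-v^{s,1}\le1$. As $v^{s,1}>0$, this gives $\kappa<1$. As $g>0$, it gives $v^{s,1}<1$, so $T^{s,1}=0$. This is row C.

\emph{Case $g>0$ and $T^{s,\no}>0$.} Since $T^{s,o}$ is affine in $L_o$ and $T^{s,0}\le0$, we also have $T^{s,1}>0$. Then \eqref{eq:W} gives
\[
1+d^sg\ \le\ V\ \le\ 1+d^{\bs}g+(1-\rho^-)\,d^{\bs}v^{\bs,0}.
\]
Because $d^{\bs}<d^s$, both $d^{\bs}$ and $v^{\bs,0}$ are positive. So $U^{\bs}=0\le T^{\bs,0}$, which is row E.

\medskip\noindent\textbf{Step 4: every listed rule is played in a payoff-relevant equilibrium.}
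In (i), take $d=(1,0)$ and the largest values $v$ that follow their scores. Then $\Delta=K-1$ is nonnegative at $\rho^-$ and positive at $\rho^+$.

In (ii), take the baseline if $\kappa=1-\rho^-$, and the baseline with the row's adjustment otherwise. The row's range of $\kappa$ puts $\alpha$ in $(0,1)$. Every entry specified so far follows its score, by \eqref{eq:interval}, the row's condition and, in row E, \eqref{eq:other}. The other values have weight zero in \eqref{eq:W}, and we let them follow their scores. The difference $W^s-W^{\bs}$ is $\kappa+\rho-1$ for the baseline and is shown in the table otherwise. In each case it is strictly increasing and vanishes at $\rho^-$, so $\sigma[s,y]$ is optimal and $\Delta\not\equiv0$.

By Lem.~\ref{lem:regression}(iii), the only beliefs that can coincide under these rules are the three after a low report when $\sip=1$. They share one score and $d^-=0$, so we may give all three the value $v^{-,\no}$. Lem.~\ref{lem:reduction} now yields the equilibrium.

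\medskip\noindent\textbf{Step 5: endpoints and uniqueness.}
If $b\le0$, then $a>0$ and every $T^{s,o}$ is positive, so $I_s$ is empty. If $b>0$, raising $y$ strictly lowers the scores of report $s$ and strictly raises those of $\bs$. So $T^{s,0}\le0$ and $T^{\bs,\no}\ge0$ are lower bounds on $y$, and the other three conditions in \eqref{eq:interval} are upper bounds. Thus $I_s$ is an interval. A lower bound binds in rows A and B, and an upper bound binds in rows C, D and E.

At generic parameters the signs of the scores determine all of $(d,v)$ in (i). In (ii) they determine every entry but the one labeled $\alpha$. That entry is the unique solution of $W^s(\rho^-)=W^{\bs}(\rho^-)$, as the table shows.
\end{proof}

\section{Proofs of Theorems~\ref{thm:regions} and~\ref{thm:under}}\label{app:cor}

\begin{proof}[Proof of Thm.~\ref{thm:regions}]
On $\tau_C$ every rule has $T^{+,0}<T^{+,\no}<T^{+,1}$ by Lem.~\ref{lem:regression}(i), and
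\begin{equation}\label{eq:sum}
T^{+,\no}+T^{-,\no}=wp+a+wm-b=(1+w)\bar\theta-\Ps(1-\bar\theta)\ge0.
\end{equation}
Suppose that $d=(1,0)$ and $\Delta\equiv0$. Then $\kappa+v^{+,1}=\kappa+v^{+,0}=v^{-,\no}$, so $v^{+,1}<1$ and $T^{+,1}\le0$. Hence $T^{+,0}<0<T^{-,\no}$, which forces $\kappa=1$, contrary to assumption. So every equilibrium with the standard user is payoff-relevant. By Step~2 above, its rule is not $\sigma[-,y]$.

Under $\sigma[+,y]$ we have $U^+>0>U^-$. So the user is standard, and rows D and E do not occur. On $\tR$, the score $T^{+,0}$ is positive at $y=0$ and nonnegative at $y=1$, so $I_+$ is empty. On $\tF\cup\tE$ we have $b>0$, $0<x_0<1$ and $\hat x<1$. Moreover $x_0<x_\no<x_1$, and \eqref{eq:sum} says that $\hat x\le x_\no$. Thus
\[
I_+=\big[\max\{x_0,\hat x\},\ x_1\big]\cap(0,1),
\]
and this set contains its left endpoint. Row A or B holds there exactly when $\kappa<1-\rho^-$. Row C holds, at $y=x_1$, exactly when $1-\rho^-<\kappa<1$ and $x_1<1$; the last inequality defines $\tE$. These are precisely the cases in which Thm.~\ref{thm:main}(i) fails. In all other cases, Step~4 supports full inflation with the standard user.
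\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:under}]
By Thm.~\ref{thm:main}, $\sigma=(0,x)$ with $1-x\in I_-$, at the stated endpoint. The conditions $U^+\le0\le U^-$ read $w\Omega\le\Ps x$ and $\Ps(w+1-x)\le\Omega$. Multiplying them gives $w(w+1-x)\le x$, that is, $w\le x$. So $w<1$ and $h<\frac12$. Existence is part of Prop.~\ref{prop:generic}. At generic parameters, the final-period user mixes in rows A--C. Rows D and E have $\kappa>1-\rho^-$ and exactly one of $d^+,d^-$ in $(0,1)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:generic}}\label{app:generic}

\begin{proof}
We use $\Ps$ and $w$ as coordinates in place of $\rho^*$ and $h$; each ranges freely over $(0,\infty)$. For $b\ne0$, each score of $\sigma[s,y]$ vanishes at exactly one real $y$:
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|cccc}
 & T^{s,o} & T^{\bs,o} & U^s & U^{\bs}\\\hline
s=+ & L_o(wp+a)/b & 1-wm/b & (1+w)\Omega/\Ps & 1+w\\
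s=- & (L_oa+wm)/b & 1-L_owp/b & \Omega/\Ps-w & 1-w\Omega/\Ps
\end{array}
\]

\emph{Genericity.} These zeros are affine in $w$. In the first line their slopes are the three numbers $L_op/b$, together with $-m/b$, $\Omega/\Ps$ and $1$. In the second line the slopes are the negatives of these. Since $b=\Ps q-m$, they are six distinct nonzero rational functions of $\Ps$. The only zeros in one line that share a slope are the three $(L_oa+wm)/b$, and these differ when $a\ne0$. So no two zeros in a line agree identically, and none is identically $1$. Full inflation is the case $y=1$ of the first line. After clearing denominators, the nongeneric parameters therefore lie in the zero set of a nonzero polynomial, which is closed and null.

\emph{Nonemptiness.} Take $\theta_L=\frac14$, $\theta_H=\frac34$, $\mu=\frac12$, $\rho^-=\frac13$ and $\rho^+=\frac23$. Then $(p,m,q)=(5,3,5)/16$, $\Omega=1$, $L_0=\frac12$ and $L_1=2$. In each line below $b>0$, and the entries under the scores are their zeros.
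\[
\renewcommand{\arraystretch}{1.45}
\begin{array}{ccc|ccccccc|c|c}
s & \Ps & w & T^{s,0} & T^{s,\no} & T^{s,1} & T^{\bs,\no} & T^{\bs,0} & U^s & U^{\bs} & I_s & \text{rows}\\\hline
+ & 1 & \frac15 & \frac34 & \frac32 & 3 & \frac7{10} & \frac7{10} & \frac65 & \frac65 & [\frac34,1) & \text{A}\\
+ & 14 & 14 & \frac{33}{134} & \frac{33}{67} & \frac{66}{67} & \frac{25}{67} & \frac{25}{67} & \frac{15}{14} & 15 & [\frac{25}{67},\frac{66}{67}] & \text{B, C}\\
+ & \frac65 & \frac1{10} & \frac{19}{60} & \frac{19}{30} & \frac{19}{15} & \frac9{10} & \frac9{10} & \frac{11}{12} & \frac{11}{10} & [\frac9{10},\frac{11}{12}] & \text{B, D}\\
- & \frac9{10} & \frac1{20} & \frac{13}{15} & \frac{49}{30} & \frac{19}{6} & \frac56 & \frac{11}{12} & \frac{191}{180} & \frac{17}{18} & [\frac{13}{15},\frac{17}{18}] & \text{A, E}\\
- & \frac{11}{10} & \frac1{10} & \frac{23}{50} & \frac45 & \frac{37}{25} & \frac45 & \frac9{10} & \frac{89}{110} & \frac{10}{11} & [\frac45,\frac{89}{110}] & \text{B, D}
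\end{array}
\]
For row C with $s=-$, use the last line with $(\rho^-,\rho^+)=(0.98,0.99)$. Then $L_0$ is unchanged and $L_1=\frac{99}{98}$. The only entry that moves is the zero of $T^{s,1}$, which becomes $\frac45+\frac{17}{2450}<\frac{89}{110}$.

The priors of the first two lines lie in $\tF$ and $\tE$ respectively, and $(\Ps,w)=(1,1)$ gives a prior in $\tR$. Each of these conclusions rests on strict inequalities between continuous functions of the parameters, and each holds for an open range of $\kappa$. So each holds on a nonempty open set.
\end{proof}

\end{document}
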